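# Exact Limits for the Maximal Diagonalization of Even-Order Gaussian Tensors and of Large Sets of Gaussian Third-Order Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**—Several methods for independent component analysis (ICA) seek the orthonormal basis in which a tensor, or a set of tensors, has the largest diagonal. A generic tensor of order three or more has no diagonal form. We determine how large its diagonal can be made. For a real standard Gaussian tensor of fixed even order $d\ge4$ and dimension $n\to\infty$, the largest sum of squared diagonal entries is $(c_d^2+o(1))n^2$, with an explicit constant $c_d$; for instance, $c_4\approx1.406$. For $L$ independent Gaussian tensors of any fixed order $p\ge2$, with $L/n\to\infty$, the optimum of simultaneous diagonalization is $nL+(c_{2p}+o(1))\sqrt{2n^3L}$. This covers large sets of matrices and of third-order tensors. For a single tensor of odd order, including order three, we prove the upper bound only.

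**Index Terms**—Higher order statistics, independent component analysis, multilinear algebra, orthogonal group, random tensors, spin glasses.

## I. INTRODUCTION

Consider a real tensor $\mathcal T$ of order $d$ and dimension $n$, and an orthogonal matrix $Q\in O(n)$ with columns $q_1,\dots,q_n$. The squared norm of the diagonal of $\mathcal T$ in this basis, and its trace, are

$$f(Q)=\sum_k\langle\mathcal T,q_k^{\otimes d}\rangle^2,\qquad H(Q)=\langle\mathcal T,\mathcal S(Q)\rangle,\quad\text{where }\ \mathcal S(Q)=\sum_kq_k^{\otimes d}.\tag{1}$$

Comon's method for ICA maximizes $f$ for a standardized cumulant [2]. JADE maximizes a sum of such criteria over a set of matrices [3]. The method of De Lathauwer, De Moor and Vandewalle does so over a set of third-order tensors [1].

A parameter count in [1] shows that generic symmetric tensors, unlike symmetric matrices, cannot be made diagonal. That paper also computes the optimum for third-order tensors of dimension two. We ask what the optimum is for a generic tensor of large dimension. This value is also the noise floor of the criterion: it is the score that the best rotation obtains when there are no sources to find.

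Later work treats convergence of Jacobi iterations to stationary points [4] and classes of approximately diagonal tensors [5]. The largest *single* diagonal entry of a Gaussian tensor is known, being the ground state of a spherical spin glass [6], [7]. For $d=4$ it is about $1.794\sqrt n$, which only gives $f\le3.22\,n^2$. In (1), the $n$ vectors are tied by about $n^2/2$ constraints, and the methods for spheres do not apply directly. To our knowledge, not even the existence of a limit for $\max f/n^2$ was known.

Section II states the results. Section III derives the lower bound, which is the main step. The remaining proofs are collected in Appendix A.

Several ideas are borrowed. The upper bound uses Slepian's inequality with a variance-matching term, as in [8]. Lemma 3 is a zero-temperature form of Guerra's bound [9], and such bounds were applied to planted models in [10], [11]. Lemma 4 is related to the pinning lemma of [12]. What is new is the planted model on $O(n)$, the evaluation of its relative entropy, and the inequality of Lemma 2.

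We write $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$ and $|\cdot|_p$ for the Frobenius, nuclear, operator and entrywise $\ell_p$ norms. For a tensor, $\|\cdot\|_{\rm op}$ is the injective norm. Entrywise powers are written $A^{\circ k}$, and $Z,Z_0,Z_1,\dots$ are independent standard Gaussian $(n\times n)$ matrices. KL is relative entropy with respect to the standard Gaussian law. "W.h.p." means with probability tending to one. The constant $K$ depends only on the tensor order and on the parameter $y$ below.

## II. MAXIMAL (SIMULTANEOUS) DIAGONALIZATION OF GAUSSIAN TENSORS

Let $\mathcal W$ have independent $N(0,1)$ entries. Only its symmetric part enters (1), and that part has a uniformly distributed direction among symmetric tensors.

For $0<y<1$, introduce the hypergeometric series

$$F_0={}_2F_1(\tfrac12,\tfrac12;1;y),\quad F_1={}_2F_1(-\tfrac12,-\tfrac12;1;y),\quad F_2={}_2F_1(-\tfrac12,\tfrac12;2;y),$$

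and define $b>0$, $\mu$, $a$ and $\phi$ by

$$b^2=\frac2{1+y-F_1/F_0},\qquad\mu=\frac b{F_0},\tag{2}$$

$$\mu a=b^2(1+y)-b^4y+\mu b^3yF_2-1,\tag{3}$$

$$2\phi=\log(b^2\sqrt y)+\tfrac12b^2(1+y)+\tfrac12\mu a-1.\tag{4}$$

Finally, put

$$c_d=\inf_{0<y<1}\left\{\frac{\sqrt d\,\phi}\mu-\frac{(d-1)\mu}{2\sqrt d}\right\}.\tag{5}$$

*Theorem 1:* Let $\mathcal T=\mathcal W$ have fixed order $d\ge3$, and let $n\to\infty$.

1) W.h.p., $\max_Qf\le(c_d^2+o(1))n^2$.
2) If $d$ is even, then $n^{-2}\max_Qf\to c_d^2$ and $n^{-3/2}\max_QH\to c_d$, in probability and in mean.

*Proof:* See Appendix A for part 1) and Section III-D for part 2). ■

Numerically, $c_3<1.325$, $c_4\approx1.406$ and $c_6\approx1.506$. The symmetric part of $\mathcal W$ has squared norm asymptotic to $n^d/d!$. Thus the best basis puts a fraction of about $47.4/n^2$ of the energy of a generic symmetric fourth-order tensor on the diagonal. For order three, the fraction is asymptotically at most $10.6/n$.

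*Theorem 2:* Let $\mathcal W^{(1)},\dots,\mathcal W^{(L)}$ be independent standard Gaussian tensors of fixed order $p\ge2$. If $n\to\infty$ and $L/n\to\infty$, then, in probability,

$$\frac1{\sqrt{2n^3L}}\left(\max_Q\sum_{l,k}\langle\mathcal W^{(l)},q_k^{\otimes p}\rangle^2-nL\right)\longrightarrow c_{2p}.$$

*Proof:* See Appendix A. ■

*Remark 1:* Let $d$ be even and $\mathcal T=\lambda\sqrt n\,\mathcal S(Q_0)+\mathcal W$. The true basis $Q_0$ scores $(\lambda^2+o(1))n^2$. An optimal basis for $\mathcal W$ alone can be chosen Haar distributed, and it then scores $(c_d^2+o(1))n^2$. For $0<\lambda<c_d$, the criterion therefore ranks a basis unrelated to the signal above the true one. For $\lambda>c_d$, the triangle inequality shows that every maximizer keeps at least a fraction $(1-c_d/\lambda)^2-o(1)$ of the signal energy on its diagonal.

## III. THE LOWER BOUND BY PLANTING A BASIS

### A. Basic Idea

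The upper bound compares $H(Q)$ with the linear function $\sqrt d\langle Z,Q\rangle$, whose maximum is a nuclear norm. This suggests that, apart from its diagonal, the gradient at a global maximizer resembles a Gaussian matrix tilted by its nuclear norm.

We construct a tensor that has such a gradient at a hidden basis. We then show that its relative entropy can be made an arbitrarily small multiple of $n^2$. Gaussian concentration forces $\mathcal W$ to have an equally good basis.

### B. Computation of the Tilted Matrix Law

Fix $y$. Let $X$ have density $w(X)=\exp(\mu\sqrt n\|X\|_*-n^2\phi_n)$ with respect to the law of $Z$, where $\phi_n$ normalizes $w$. Write its polar decomposition as $X=U\Lambda$.

*Lemma 1:* We have $\phi_n\to\phi$, and $\|X\|_{\rm op}\le(\mu+3)\sqrt n$ w.h.p. The singular value distribution of $X/\sqrt n$ converges to a law $\nu$ with mean $a$ and support $[b(1-\sqrt y),b(1+\sqrt y)]$. Both $\mu$ and $a$ decrease with $y$, and $d\phi/d\mu=a$. For independent $\sigma,\sigma'\sim\nu$,

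$$\chi:=a-\mu=\mathbb E\frac1{\sigma+\sigma'},\qquad\mathbb E\sigma^2=1+\mu a,\qquad\mathbb E\frac1\sigma=\frac1\mu,\tag{6}$$

$$\frac1{2a}\le\chi\le\frac1{2\mu},\qquad\mathbb E\frac2{(\sigma+\sigma')^2}\le\frac1{2\mu^2}.\tag{7}$$

Put $\alpha=d/(d-1)$, $\kappa=\mu^2/(2\alpha)$ and $e=\mu a-\phi$. For symmetric $0\preceq C\preceq I$, define

$$X_C=X\sqrt C+Z\sqrt{I-C},\qquad e_n(C)=n^{-2}\,\mathrm{KL}(X_C).$$

Then $e_n(I)\to e$. We call $y$ *admissible* if $\mu^2>d-1$ and, for every $\tau>0$, there is $\theta>0$ such that, for all large $n$,

$$e_n(I)-e_n(C)-\kappa\left(1-|C|_\alpha^\alpha/n\right)\ge\theta\quad\text{whenever }\operatorname{tr}C\le(1-\tau)n.\tag{8}$$

*Lemma 2:* For every even $d\ge4$, there is a value $y_d\in(0,1)$ at which $e=\kappa$ and which is a limit of admissible values.

### C. Properties of the Planted Tensor

Let $d$ be even and $y$ admissible, and set

$$m=\mu/\sqrt d,\qquad E=\sqrt d\,a-(d-1)m=\sqrt d\,\chi+m.$$

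For a matrix $G$, let $\tilde G$ be $G$ with its off-diagonal entries multiplied by $\sqrt d$. Let $\mathcal E(G)$ be the symmetric tensor of the form $x\mapsto x^T\tilde Gx^{\circ(d-1)}$. The map $\mathcal E$ is an isometry. For $0<\epsilon<1$, take

$$G=\Lambda+\sqrt n(E-a)I+\epsilon N,\qquad\mathcal T_0=\mathcal E(G)+\mathcal W^\perp.\tag{9}$$

Here $N$ is standard Gaussian on the skew-symmetric matrices, and $\mathcal W^\perp$ is standard Gaussian on the orthogonal complement of the range of $\mathcal E$. The planted tensor is

$$\mathcal T=\mathcal T_0\times_1Q\times_2\cdots\times_dQ,$$

with $Q$ Haar distributed and all ingredients independent. Write $H_0$ for the trace criterion of $\mathcal T_0$. Then $H(QR)=H_0(R)$, and $H_0(I)=(E+o(1))n^{3/2}$ w.h.p.

The first lemma excludes competing bases whose overlap with $Q$ is nearly positive semidefinite.

*Lemma 3:* For each $\tau>0$ there is $\delta>0$ such that, if $\epsilon<\delta$, the following holds w.h.p. Every $R\in O(n)$ that satisfies $|R-D|_4\le\delta n^{1/4}$, for some $0\preceq D\preceq I$ with $\operatorname{tr}D\le(1-\tau)n$, has $H_0(R)\le(E-\delta)n^{3/2}$.

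Next, introduce the side observation $Y_s=\sqrt{sn}\,Q+Z$ and the error

$$\mathrm{mmse}(s)=n^{-1}\,\mathbb E\|Q-\mathbb E[Q\mid\mathcal T,Y_s]\|^2.$$

*Lemma 4:* With $\tau$ and $\epsilon$ as in Lemma 3, $\limsup_n\mathrm{mmse}(s)\le\tau$ for every $s>0$.

*Lemma 5:* Let $\ell=(\sigma+\sigma')/2$. There is a law $\pi$, compactly supported in $(0,\infty)$, such that for all $s>0$ and $0<\epsilon<1$,

$$\int\log\lambda\,d\pi=\mathbb E\log\ell+(d-1)\chi^2,\tag{10}$$

$$\limsup_n\mathrm{mmse}(s)\le\frac12\int\frac{d\pi(\lambda)}{s+\lambda^2/\epsilon^2}+Ks^{-3/2}.\tag{11}$$

### D. Proof of Theorem 1, Part 2)

Rotations preserve the Gaussian law. Also, $\mathcal T$ and $Y_s$ are independent given $Q$. Hence

$$\mathrm{KL}(\mathcal T)=\mathrm{KL}(G)-I(Q;\mathcal T)\le\mathrm{KL}(G)-I(Q;Y_s)+I(Q;Y_s\mid\mathcal T).\tag{12}$$

We bound the three terms. Using Frobenius volume, put

$$V_n=\log\operatorname{vol}O(n)-\tfrac14n(n-1)\left(1+\log(2\pi/n)\right)=O(n^2).$$

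The polar decomposition has Jacobian $\prod_{i<j}(\lambda_i+\lambda_j)/2$, where the $\lambda_i$ are the eigenvalues of $\Lambda$. Comparing the differential entropies and second moments of $G$ and $X$ gives

$$\mathrm{KL}(G)\le V_n+n^2\left[e+\tfrac12(E^2-a^2)+\tfrac14\epsilon^2-\tfrac12\log\epsilon+\tfrac12\mathbb E\log\ell+o(1)\right].$$

For large $s$, the matrix $Q$ lies w.h.p. within geodesic distance $(1+Ks^{-1/2})\sqrt{n/(2s)}$ of the polar factor of $Y_s$. Since $O(n)$ has nonnegative curvature, this ball has at most the Euclidean volume. Fano's inequality yields

$$I(Q;Y_s)\ge V_n+n^2\left[\tfrac14\log s-Ks^{-1/2}-o(1)\right].$$

The I-MMSE identity [13] states that $I(Q;Y_s\mid\mathcal T)=\frac12n^2\int_0^s\mathrm{mmse}$. Since $\int_0^\infty\min(\tau,Ks^{-3/2})\,ds\le K\tau^{1/3}$, Lemmas 4 and 5 give

$$I(Q;Y_s\mid\mathcal T)\le n^2\left[\tfrac14\int\log(1+s\epsilon^2/\lambda^2)\,d\pi+K\tau^{1/3}+o(1)\right].$$

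Insert these bounds in (12), and let first $n$ and then $s$ tend to infinity. By (10) and the identity $E^2-a^2=(d-1)\chi^2-2\kappa$,

$$\limsup_nn^{-2}\,\mathrm{KL}(\mathcal T)\le e-\kappa+\epsilon^2/4+K\tau^{1/3}.$$

As a function of the tensor, $\max H$ is $\sqrt n$-Lipschitz. Its expectations for $\mathcal T$ and for $\mathcal W$ therefore differ by at most $\sqrt{2n\,\mathrm{KL}(\mathcal T)}$. Letting $\epsilon,\tau\to0$, we obtain for $\mathcal W$

$$\liminf_nn^{-3/2}\,\mathbb E\max H\ge E-\sqrt{2(e-\kappa)}.$$

Now let $y\to y_d$. There $e=\kappa$, so $E=(\phi-\kappa)/m$. This is the expression minimized in (5), whence $E\ge c_d$. Part 1), the inequality $H^2\le nf$ and Gaussian concentration finish the proof. ■

## IV. CONCLUSION

We have computed the limiting optimum of orthogonal diagonalization for a real Gaussian tensor of any even order $d\ge4$. We have done the same for sets of $L\gg n$ Gaussian tensors of any order $p\ge2$. In both cases, the constant comes from a single tilted matrix model.

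For one third-order tensor, we conjecture that $c_3$ is exact, but we have proved only the upper bound. Lemma 3 uses convexity of $x^d$, and the estimates in Lemma 2 are too weak for $d=3$. Complex tensors, and sets of $L=n$ slices as used in [1], are not covered. We also do not show that any efficient algorithm attains the optimum.

## APPENDIX A: PROOFS

We repeatedly use two standard facts. First, $\mathbb E\|\mathcal W\|_{\rm op}\le K\sqrt n$, and the same holds for $\mathcal W^\perp$. Second, every subset of $O(n)$ has a net of mesh $\delta\sqrt n$ with at most $(3/\delta)^{n^2}$ points. Passing to this net changes $\max H$ by at most $d\delta n\|\mathcal T\|_{\rm op}$.

### Theorem 1, Part 1)

*Step 1: A covariance inequality.* If $\sum v_k^2=n$ and $R\in O(n)$, then

$$\sum_{i,j}v_iv_jR_{ij}^d+(d-1)n\ge d\sum_kv_k^2R_{kk}.\tag{13}$$

Suppose first that $d\ge4$. The off-diagonal terms have total modulus at most $\sum v_k^2(1-R_{kk}^2)^2$. It then suffices to note that, for $|r|\le1$,

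$$r^d-dr+d-1\ge r^4-4r+3\ge(1-r^2)^2.$$

For $d=3$, let $R$ act separately on the three modes. Integrate with respect to the joint spectral measure of these commuting operators at $\sum v_ke_k^{\otimes3}$, with eigenangles $\theta_1,\theta_2,\theta_3$. The difference of the two sides of (13) is the integral of $2+\cos\sum\theta_i-\sum\cos\theta_i$. For $i\ne j$, the integral of $\sin\theta_i\sin\theta_j$ vanishes, since $R-R^T$ has zero diagonal. With $t_i=\tan(\theta_i/2)$, the claim follows from

$$2+\cos\sum_i\theta_i-\sum_i\cos\theta_i+\sum_{i<j}\sin\theta_i\sin\theta_j=4\,\frac{(t_1t_2+t_1t_3+t_2t_3)^2+(t_1t_2t_3)^2}{\prod_i(1+t_i^2)}.$$

*Step 2: Comparison.* Put $H_v(Q)=\sum v_k\langle\mathcal W,q_k^{\otimes d}\rangle$ and $\Sigma=\operatorname{diag}(v_k^2)$. Add one independent $N(0,(d-1)n)$ variable to $H_v$. By (13) and Slepian's inequality, the resulting maximum is stochastically below $\sqrt d\|Z\Sigma^{1/2}\|_*$. With $m=\mu/\sqrt d$, Jensen's inequality gives

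$$m\sqrt n\,\mathbb E\max H_v\le\log\Psi(\Sigma)-\kappa n^2,\qquad\Psi(\Sigma)=\mathbb E\exp(\mu\sqrt n\|Z\Sigma^{1/2}\|_*).\tag{14}$$

*Step 3: $\Psi(\Sigma)\le\Psi(I)$.* By continuity, we may assume $\Sigma\succ0$. The flow

$$\dot\Sigma=\Delta:=\Sigma^{-1}-n^{-1}\operatorname{tr}(\Sigma^{-1})I$$

preserves the trace and converges to $I$. Differentiate $\Psi$ along it using the heat equation. The squared-gradient term vanishes, because the polar factor has unit columns and $\operatorname{tr}\Delta=0$.

At $Y=U\operatorname{diag}(\sigma)V^T$, the second derivatives of the nuclear norm satisfy

$$\Big(\sum_i\partial_{ik}\partial_{il}\|Y\|_*\Big)_{k,l}=V\operatorname{diag}(g)V^T,\qquad g_i=\sum_{j\ne i}\frac1{\sigma_i+\sigma_j}.$$

On $\det Y=0$ there is also an invariant singular measure of the same form, with $g$ the indicator of the zero singular value. In both cases, $g$ and $\sigma$ are oppositely ordered.

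Given $U$ and $\sigma$, the matrix $V$ has Haar density proportional to $\omega=\exp(-\frac12\operatorname{tr}\Delta V\operatorname{diag}(\sigma^2)V^T)$. Because $\Delta$ is traceless, $u=\operatorname{tr}\Delta V\operatorname{diag}(g)V^T$ is an eigenfunction of the Laplacian on $O(n)$ with negative eigenvalue. By Green's formula, $\int u\omega$ is a positive multiple of

$$-\int\omega\sum_{i,j}(V^T\Delta V)_{ij}^2(g_i-g_j)(\sigma_i^2-\sigma_j^2)\ \ge\ 0.$$

So $\Psi$ is nondecreasing along the flow.

*Step 4.* By (14) and Lemma 1, $\mathbb E\max H_v\le(c_d+o(1))n^{3/2}$ uniformly in $v$. Now $\sqrt{nf}=\max_vH_v$, and a net for $v$ has only $\exp O(n)$ points. Deviations of order $n^{3/2}$ have probability $\exp(-\Omega(n^2))$, so a union bound applies. ■

### Theorem 2

Write the centered criterion, divided by $\sqrt{2L}$, as $J(Q)=\sum_k\langle\mathcal A,q_k^{\otimes2p}\rangle$, where

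$$\mathcal A=(2L)^{-1/2}\sum_l\left(\mathcal W^{(l)}\otimes\mathcal W^{(l)}-\mathbb E\,\mathcal W^{(l)}\otimes\mathcal W^{(l)}\right).$$

Bernstein's inequality on a net of unit vectors gives $\mathbb E\|\mathcal A\|_{\rm op}\le K\sqrt n$ for $L\ge n$.

The process $J$ belongs to the second Gaussian chaos. With $R=Q^TQ'$, its Stein kernel is

$$\tfrac12\langle\nabla J(Q),\nabla J(Q')\rangle=\sum_{i,j}R_{ij}^p\,\frac1L\sum_l\langle\mathcal W^{(l)},q_i^{\otimes p}\rangle\langle\mathcal W^{(l)},(q_j')^{\otimes p}\rangle.$$

Since $\sum|R_{ij}|^p\le n$, this differs from $\sum R_{ij}^{2p}$ by at most $\zeta=n\sqrt{2/L}\,\|\mathcal A\|_{\rm op}$, and $\mathbb E\zeta=o(n)$. But $\sum R_{ij}^{2p}$ is the covariance of $H$ for $d=2p$.

Interpolation of the soft maximum, as in [14], [15], bounds the difference between the expected maxima of $J$ and $H$ on any $M$ points by $K\sqrt{\mathbb E\zeta\log M}$. Apply this to the nets above and let $\delta\to0$. Theorem 1 gives $\mathbb E\max J=(c_{2p}+o(1))n^{3/2}$. The Poincaré inequality bounds the variance by $Kn$. ■

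### Lemma 1

Föllmer's representation writes $X$ as $Z$ plus an average of values of $\nabla\log w=\mu\sqrt n\,U$. This gives the operator norm bound, and uniform integrability wherever we need it.

The Wishart large deviation principle [16] and Varadhan's lemma give

$$\lim\phi_n=\tfrac34+\max_\nu\left\{\tfrac12\mathbb E\log|x-x'|-\mathbb EV(x)\right\},\qquad V(x)=\tfrac x2-\mu\sqrt x,\quad x=\sigma^2.$$

The spectrum converges to the unique maximizer $\nu$, and the derivative of the limit in $\mu$ is $\mathbb E\sigma$.

As $V$ is convex, the one-interval solution of the equilibrium problem applies [17]. Parametrize the interval by $\sigma=b|1+\sqrt y\exp(i\vartheta)|$, with $0\le\vartheta\le\pi$. The endpoint conditions say that the uniform averages of $\mu/\sigma$ and $\sigma^2-\mu\sigma$ are $1$ and $2$. This is (2).

If $V=\sum v_k\cos k\vartheta$, the density of $\vartheta$ is proportional to $1-\sum kv_k\cos k\vartheta$. Consequently,

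$$\mathbb Ex=b^2(1+y)-b^2\sqrt y\,v_1,\qquad\mathbb EV=v_0-\tfrac12\sum kv_k^2,$$

$$\mathbb E\log|x-x'|=\log(b^2\sqrt y)-\tfrac12\sum kv_k^2,$$

where $v_0=2-b^2(1+y)/2$ and $v_1=b^2\sqrt y-\mu b\sqrt yF_2$.

The Euler–Lagrange equation is

$$\sigma-\mu=\mathrm{p.v.}\!\int\frac{2\sigma}{\sigma^2-\sigma'^2}\,d\nu(\sigma').\tag{15}$$

Integrating it against $1$, $\sigma$ and $1/\sigma$ gives (6), with $a=\mathbb E\sigma$. The preceding formulas then give (3) and (4). Jensen's inequality and $(\sigma+\sigma')^2\ge4\sigma\sigma'$ give (7).

Uniqueness of $\nu$ makes the continuous map $y\mapsto\mu$ injective. It is decreasing because $\mu\to\infty$ as $y\to0$. Convexity of $\phi$ in $\mu$ gives the monotonicity of $a$. ■

### Lemma 2

*Step 1: Reduction to scalar $C$.* By orthogonal invariance, $e_n(C)$ depends only on the eigenvalues $\rho_k$ of $C$. For diagonal $C$, de Bruijn's identity reads

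$$\frac{\partial e_n}{\partial\rho_k}=\frac{\mu^2}{2n}\,\mathbb E\|\mathbb E[Ue_k\mid X_C]\|^2.$$

The right side increases in every $\rho_j$, since the observation becomes more informative. Thus $e_n$ is symmetric and supermodular. Lorentz's rearrangement inequality [18], applied to the cyclic shifts of $(\rho_k)$, gives $e_n(C)\le n^{-1}\sum e_n(\rho_kI)$. Also, $|C|_\alpha^\alpha\ge\sum\rho_k^\alpha$, as $\alpha\le2$.

*Step 2: The scalar limit.* Put $t=1/\rho-1$. Let $x$ have the symmetrized law of $\nu$, and let $x_t$ be $x$ plus a free semicircular variable of variance $t$. The symmetrized singular value law of $X_{\rho I}/\sqrt n$ tends to the law of $\sqrt\rho\,x_t$.

The log density of $X_{\rho I}$ relative to the Gaussian law is orthogonally invariant and $\mu\sqrt n$-Lipschitz in nuclear norm. Divided by $n^2$, it is therefore nearly constant near this spectral law. Hence $e_n(\rho I)$ tends to the Wishart rate function at that law. By monotonicity, the convergence is uniform in $\rho$.

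We use the following facts from [19], [20]. Let $\xi_t(u)=2\,\mathrm{p.v.}\,\mathbb E(u-x_t)^{-1}$ and $\Phi_t=\mathbb E\xi_t^2$.

- We have $\xi_t=\mathbb E[\xi_0\mid x_t]=\mathbb E[x_t-x\mid x_t]/t$.
- If $x_t$ has density $p_t$, then $\Phi_t=\frac{4\pi^2}3\int p_t^3$. For any density, this functional is at least the reciprocal of the variance.
- The logarithmic energy $\iint\log|u-u'|\,p_t(u)p_t(u')\,du\,du'$ has derivative $\Phi_t/2$, and the quantiles of $x_t$ move with velocity $\xi_t/2$.
- Given $x_t=u$, the law of $x$ has density $t/|\omega-x|^2$ relative to its unconditional law, where $\operatorname{Re}\omega=u-t\xi_t(u)/2$.

By (15), $\xi_0=x-\mu\operatorname{sgn}x$. Thus $\Gamma(\rho):=\mathbb E\,\mathbb E[\operatorname{sgn}x\mid x_t]^2$ satisfies

$$\mu^2\Gamma=(1+t)^2\Phi_t-(1+t)+\mu a,\qquad\lim_ne_n(\rho I)=\frac{\mu^2}2\int_0^\rho\Gamma.\tag{16}$$

Put $\gamma=1-\Gamma$ and $g(\rho)=1-\rho^{1/(d-1)}$. By Step 1, condition (8) follows from

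$$\Theta(\rho):=\int_\rho^1(g-\gamma)>0\qquad(0\le\rho<1).\tag{17}$$

With $\eta=\mu^2-2e$, we have $\Theta(0)=1/d-\eta/\mu^2$. The equation $e=\kappa$ is equivalent to $\mu^2=d\eta$.

*Step 3: Three bounds.* Put $\beta=1-a^2+\mu^2$. By (7), $\beta\le\chi^2$. We claim that

$$\gamma\ge\gamma_-:=\frac{t\chi}{a+t\chi},\qquad\gamma\le\gamma_+:=\frac{t/2+\beta}{\mu^2},\tag{18}$$

$$\gamma\le0.8\,t/\mu^2\qquad\text{if }t\le0.1\text{ and }y\le0.453.\tag{19}$$

For the first bound, work at finite $n$, with $Y=X+\sqrt tZ$ and $M=\mathbb E[U\mid Y]$. Convexity of $e_n(\rho I)$ gives $n^{-1}\mathbb E\|M\|^2\to\Gamma$. Equating the two expressions for the score of $Y$ gives

$$(1+t)\,\mathbb E[X\mid Y]=Y+t\mu\sqrt n\,M.$$

Hence $n^{-3/2}\mathbb E\langle M,X\rangle\to(a+t\mu\Gamma)/(1+t)$.

Now $M$ is a positive multiple of the gradient of the convex function $Y\mapsto\log\mathbb E_{Z_0}w(\rho Y+\sqrt{1-\rho}Z_0)$. So $\mathbb E[M\mid X]$ is also the gradient of a convex, orthogonally invariant function. Its coefficients in the singular basis of $X$ are therefore ordered like the singular values. Chebyshev's sum inequality gives $(a+t\mu\Gamma)/(1+t)\ge a\Gamma$, which is $\gamma\ge\gamma_-$.

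For the second bound, the Laplacian of the nuclear norm is at least $\sum_{i\ne j}(\sigma_i+\sigma_j)^{-1}$. The heat equation and Jensen's inequality then give $(\mathbb E|x_t|)^2\ge a^2+t/2$. Thus $|x_t|$ has variance at most $v+t/2$, where $v=1-a\chi\le1/2$. Folding a symmetric density onto the half-line multiplies $\int p_t^3$ by four. Therefore

$$(1+t)^2\Phi_t\ge\frac{(1+t)^2}{4v+2t}\ge\frac{1+t}2+\frac12-v.$$

Substitution in (16) gives $\gamma\le\gamma_+$.

For (19), note that $|\xi_t|\le\sup|\xi_0|\le2b\sqrt y$. Also, $\gamma$ is at most four times the probability that $x$ and $x_t$ have opposite signs. The conditional density and the quantile velocity give

$$\gamma\le\mathbb E\frac{2t}{(\sigma+\sigma'-2tb\sqrt y)^2}\le\frac t{2\mu^2}\left(1-\frac{t\sqrt y}{1-\sqrt y}\right)^{-2}\le\frac{0.8\,t}{\mu^2}.$$

*Step 4: A finite criterion.* Put $\rho_0=0.216$. Suppose that $y\le0.453$, $\mu^2>d-1$, $\beta\le0.033$, $\mu^2>d\eta$, and

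$$\int_0^{\rho_0}\gamma_->\int_0^{\rho_0}g,\qquad\int_{\rho_0}^1\gamma_+<\int_{\rho_0}^1g.\tag{20}$$

We show that (17) follows.

As $\rho$ increases, $\gamma_--g$ changes sign at most once, from positive to negative. Indeed, it has the sign of $1+t\chi/a-(1+t)^{1/(d-1)}$, which is convex in $t$ and vanishes at $t=0$. By (20), $\Theta(\rho)\ge\Theta(0)>0$ on $[0,\rho_0]$.

Next, $g\ge(1-\rho)/(d-1)$. So (19) gives $\gamma<g$ for $0<t\le0.1$, and $\gamma_+<g$ at $t=0.1$. The function $g-\gamma_+$ is concave in $t$, so it has at most one later sign change. Before that change, the integrand in (17) is positive. After it, and for $\rho\ge\rho_0$, we have $\Theta(\rho)\ge\int_{\rho_0}^1(g-\gamma_+)>0$.

*Step 5: Verification.* Evaluating (2)–(4) gives the following rounded values. The series have coefficients of modulus at most one, so their tails are bounded geometrically.

| $y$ | $\mu$ | $a$ | $\eta$ | $\mu^2/\eta$ |
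|---|---|---|---|---|
| 0.453 | 1.7527 | 2.0173 | 0.7687 | 3.997 |
| 0.452 | 1.7556 | 2.0198 | 0.7700 | 4.003 |
| 0.256 | 2.5527 | 2.7415 | 1.0887 | 5.986 |
| 0.255 | 2.5588 | 2.7471 | 1.0908 | 6.002 |

Direct integration gives

$$\mu^2\!\int_0^{\rho_0}\!\gamma_-=a\chi\log\Big(1+\frac{\mu\rho_0}\chi\Big)-\mu\chi\rho_0,\qquad\mu^2\!\int_{\rho_0}^1\!\gamma_+\le0.3743+0.784\beta.$$

For $d=4$, the first two rows bracket a root of $\mu^2=d\eta$. By monotonicity of $\mu$ and $a$, throughout this bracket $\mu^2\ge3.07$, $\chi/a\ge0.129$ and $\beta\le0.014$. The inequalities (20) follow from $0.1209>0.1188$ and $0.1256<0.1312$.

For $d=6$, the last two rows give $\mu^2\ge6.5$, $\chi/a\ge0.066$ and $\beta\le0.033$. Now (20) follows from $0.0906>0.0836$ and $0.0616<0.0831$.

For $d\ge8$, put $\psi=2\phi-\mu^2=\eta+2\mu\chi$. The last row has $2.053<\psi<2.056$. By (7), the derivative $d\psi/d\mu=2\chi$ lies between $\mu/(\mu^2+\frac12)$ and $1/\mu$. Also, $1-1/(2\mu^2)\le2\mu\chi\le1$. Integration gives

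$$1.25<\eta\le\log\mu+0.167\qquad\text{for }\mu^2\ge10.$$

Thus $\mu^2=d\eta$ has a largest root. At this root, $\mu^2>1.25d\ge10$ and $\beta\le0.025$. Moreover,

$$d\int_0^{\rho_0}g\le\rho_0(1-\log\rho_0)<0.5471,\qquad d\int_{\rho_0}^1g>0.4529.$$

So (20) follows from $0.394<0.4529\cdot1.25$ and

$$\tfrac12\log(1+0.432\mu^2)-0.108>0.5471(\log\mu+0.167).$$

The last inequality holds at $\mu^2=10$, and its left side grows faster thereafter.

In each case, take $y_d$ at the root with the largest $\mu$ in the range considered. For slightly larger $\mu$, we have $\mu^2>d\eta$, and the other conditions of Step 4 persist by continuity. ■

### Lemma 3

Partition $O(n)$ into cells by rounding each entry toward zero to a multiple of $\delta^2$. There are $\exp O(n\log n)$ cells, each of $\ell_4$-diameter at most $2\delta n^{1/4}$.

Fix a cell containing a matrix as in the statement, and a corresponding $D$. Put $C=D^{\circ(d-1)}$. Schur's product theorem gives $0\preceq C\preceq I$, and $\operatorname{tr}C\le(1-\tau)n$. For $R$ in the cell, put $P=R^{\circ(d-1)}$ and $h_k=\sum_jR_{kj}^d$. By Hölder's inequality,

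$$\|P-C\|\le K\delta\sqrt n,\qquad\Big|\sum_kh_k-|C|_\alpha^\alpha\Big|\le K\delta n,$$

and the vector $h$ varies by at most $K\delta\sqrt n$ over the cell.

The adjoint of $\mathcal E$ satisfies

$$\mathcal E^*\mathcal S(R)=\sqrt d\,RP^T-(\sqrt d-1)\operatorname{diag}(h).$$

The eigenvectors of $\Lambda$ are Haar distributed, so $\max_k|\Lambda_{kk}/\sqrt n-a|\to0$. Writing $H^\perp(R)=\langle\mathcal W^\perp,\mathcal S(R)\rangle$, we find

$$H_0(R)=\sqrt d\langle\Lambda C,R\rangle-\sqrt n(d-1)m|C|_\alpha^\alpha+H^\perp(R),\tag{21}$$

up to an error whose maximum over the cell has mean at most $K\delta n^{3/2}$. For two points of the cell, with $O=R^TR'$,

$$\mathbb E\big(H^\perp(R)-H^\perp(R')\big)^2\le2\big(n-|O|_d^d\big)-d\|(R-R')C\|^2+K\delta n.\tag{22}$$

Let $(u_j)_{j\ge1}$ be a Poisson process with intensity $\exp(-m\sqrt n\,u)\,du$. For i.i.d. marks $\zeta_j$,

$$\mathbb E\max_j(u_j+\zeta_j)=\mathbb E\max_ju_j+(m\sqrt n)^{-1}\log\mathbb E\exp(m\sqrt n\,\zeta_1).\tag{23}$$

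Take independent Gaussian variables $g_j$ of variance $(d-1)(n-|C|_\alpha^\alpha)$. On a net of the cell, take independent Gaussian variables $g_R$ of variance $K\delta n$. Consider the following processes, indexed by $(j,R)$:

$$H^\perp(R)+g_j\qquad\text{and}\qquad\sqrt d\,\big\langle Z_0\sqrt{C-C^2}+Z_j\sqrt{I-C},R\big\rangle+g_R.$$

The second has the larger increments. By (22), this reduces, for equal and for distinct indices $j$ respectively, to

$$d\operatorname{tr}O\le|O|_d^d+(d-1)n,\qquad d\langle O,C\rangle\le|O|_d^d+(d-1)|C|_\alpha^\alpha.$$

Both are Young's inequality.

The Sudakov–Fernique comparison remains valid when the same mean is added to both processes [14]. Add $u_j+\sqrt d\langle\Lambda C,R\rangle$, conditionally on $\Lambda$ and $(u_j)$. The maximum of the $g_R$ costs at most $K\sqrt{\delta\log(3/\delta)}\,n^{3/2}$. Bound the remaining maximum over $R$ by a nuclear norm, and apply (23) on both sides.

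The density of $X_C$ at $x$ is $\mathbb E\,w(x\sqrt C+Z_1\sqrt{I-C})$. Together with left invariance, this gives

$$\mathbb E\log\mathbb E_{Z_1}\exp\Big(\mu\sqrt n\big\|\Lambda C+Z_0\sqrt{C-C^2}+Z_1\sqrt{I-C}\big\|_*\Big)=n^2\big(\phi_n+e_n(C)\big).$$

Combining this with (21), we obtain

$$\frac m{n^{3/2}}\,\mathbb E\max_{\rm cell}H_0\le\phi_n+e_n(C)-\kappa-\kappa\frac{|C|_\alpha^\alpha}n+K\sqrt{\delta\log(3/\delta)}.$$

Since $mE=\phi+e-2\kappa$, condition (8) makes the right side at most $mE-\theta/2$ for small $\delta$ and large $n$.

Finally, condition on a typical spectrum of $\Lambda$. This changes all these expectations by $o(n^{3/2})$, uniformly over cells. Gaussian and Haar concentration then bound deviations of order $n^{3/2}$ by $\exp(-\Omega(n^2))$. Take a union bound over the cells. ■

### Lemma 4

By Helly's theorem, we may pass to a subsequence on which the monotone functions $\mathrm{mmse}$ converge. It suffices to treat a continuity point $s>0$ of the limit. Let $M$ be the posterior mean of $Q$ given $(\mathcal T,Y_s)$. Let $Q'$ be an independent posterior sample, and write $\mathcal F=(\mathcal T,Y_s,Q')$.

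Suppose that $V$ is a function of $(Q,\mathcal F)$ with at most $\exp o(n^2)$ values. Put $M_V=\mathbb E[Q\mid\mathcal F,V]$. For a fresh side observation $Y'_u$, the I-MMSE identity gives

$$\tfrac12un^2\,\mathrm{mmse}(s+u)\le I(Q;Y'_u\mid\mathcal F)\le o(n^2)+\tfrac12un\,\mathbb E\|Q-M_V\|^2.$$

Letting $n\to\infty$ and then $u\to0$ shows that $\mathbb E\|M_V-M\|^2=o(n)$.

Now let $B$ be either $Q'$ or $M$, and put $\Delta=(Q-M)^TB$. For fixed $r>0$, take $V_{ij}=\operatorname{sgn}(\Delta_{ij})\,1\{|\Delta_{ij}|>r\}$. This matrix has at most $4n/r^2$ nonzero entries, so the preceding paragraph applies. It gives

$$\mathbb E\langle V,\Delta\rangle=\mathbb E\langle M_V-M,BV^T\rangle=o(n).$$

Since $|\Delta|_4^4\le4r^2n+8\langle V,\Delta\rangle$ and $r$ is arbitrary, $\mathbb E|\Delta|_4^4=o(n)$. Exchangeability of $Q$ and $Q'$ now yields

$$\mathbb E|Q^TQ'-M^TM|_4^4=o(n).$$

The pairs $(\mathcal T,Q')$ and $(\mathcal T,Q)$ have the same law. Hence $H_0(Q^TQ')=(E+o(1))n^{3/2}$ w.h.p. Lemma 3, with $D=M^TM$, forces $\|M\|^2>(1-\tau)n$ w.h.p. ■

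### Lemma 5

Identify the tangent spaces of $O(n)$ with skew-symmetric matrices by left translation. Let $\Omega_R$ be the Riemannian gradient of $H_0/\sqrt{dn}$ at $R$, and let $\mathcal L_R$ be minus its Riemannian Hessian.

*Step 1: The Hessian at the planted basis.* By (9), $\Omega_I=\epsilon N/\sqrt n$. Up to $o(1)$ in operator norm,

$$\mathcal L_IA=\frac{A\Lambda+\Lambda A}{2\sqrt n}+(d-1)\chi A-\operatorname{skew}\,[B_1Ae_1,\dots,B_nAe_n].$$

Here $B_k$ is symmetric, with zero diagonal and zero $k$th row and column. Its remaining entries are $N(0,(d-1)/n)$. Since $d\ge4$, they are independent across $k$ and across unordered index pairs, and independent of $\Lambda$.

Take the resolvent of this operator at a nonreal point, extended by zero to symmetric matrices. Consider the normalized traces of its $n$ diagonal blocks, one for each column. Given the spectrum of $\Lambda$, they are exchangeable. By the Gaussian and Haar Poincaré inequalities, they have variance $O(1/n)$. Each is thus asymptotically half the normalized trace of the resolvent on the skew-symmetric matrices.

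Gaussian integration by parts now gives Pastur's equation [21] with variance $\varsigma=(d-1)/2$. So the spectral law of $\mathcal L_I$ tends to the free convolution $\pi$ of the law of $\ell+2\varsigma\chi$ with a semicircle of variance $\varsigma$.

We have $\mathbb E\ell^{-1}=2\chi$, and $\varsigma\,\mathbb E\ell^{-2}\le(d-1)/(2\mu^2)<1$ by (7). For $\omega\le0$, put $G(\omega)=\mathbb E(\ell-\omega)^{-1}$ and $z=\omega-\varsigma G(\omega)+2\varsigma\chi$. By subordination [20], $z$ lies to the left of the support of $\pi$, and $\int(\lambda-z)^{-1}d\pi=G(\omega)$. Integrating from $\omega=-\infty$ gives

$$\int\log(\lambda-z)\,d\pi=\mathbb E\log(\ell-\omega)+\tfrac12\varsigma G(\omega)^2.$$

At $\omega=0$ we have $z=0$. This proves (10) and the statement about the support.

*Step 2: Linearization.* We may assume that $s$ is large. Write the polar factor of $Y_s$ as $QR$. W.h.p.,

$$\|R-I-A/\sqrt s\|_{\rm op}\le K/s,\qquad\|A\|_{\rm op}\le K,$$

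where $A$ is an independent copy of $N/\sqrt n$. The matrix $R$ is independent of $\mathcal T_0$, and $\|\mathcal T_0\|_{\rm op}\le K\sqrt n$ w.h.p. Taylor expansion in each column gives

$$\big\|\Omega_R-\epsilon N/\sqrt n+\mathcal L_IA/\sqrt s\big\|\le K\sqrt n\,(s^{-1}+\epsilon s^{-1/2}).\tag{24}$$

We also have, w.h.p.,

$$\|\mathcal L_R-\mathcal L_I\|_{\rm op}\le Ks^{-1/2}.\tag{25}$$

The Euclidean Hessian is block diagonal and is controlled by $\|\mathcal T_0\|_{\rm op}$. To prove (25), it remains to show that $\|\nabla H_0(R)-\nabla H_0(I)\|_{\rm op}\le K\sqrt{n/s}$.

For the part coming from $\mathcal W^\perp$, pairing with two unit vectors gives a Gaussian variable of variance at most $K/s$, so a net argument suffices. The part coming from $\mathcal E(G)$ has gradient

$$\tilde GR^{\circ(d-1)}+(d-1)R^{\circ(d-2)}\circ(\tilde G^TR).$$

The bound follows for it because the operator norm is submultiplicative under entrywise products.

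*Step 3: An estimator.* Let $F(\lambda)=\lambda/(\lambda^2+\epsilon^2s)$, multiplied by a fixed smooth cutoff that is compactly supported in $(0,\infty)$ and equals one on the support of $\pi$. The supremum and the operator Lipschitz constant of $F$ are at most $K/(1+\epsilon^2s)$. The matrix

$$\hat Q=QR\big(I+F(\mathcal L_R)\Omega_R\big)$$

is computable from $(\mathcal T,Y_s)$. By (24) and (25), w.h.p.,

$$Q^T\hat Q-I=\big(1-F(\mathcal L_I)\mathcal L_I\big)A/\sqrt s+\epsilon F(\mathcal L_I)N/\sqrt n,$$

up to $K\sqrt n/s$ in Frobenius norm. The matrices $A$ and $N$ are independent of each other and of $\mathcal L_I$. The squared norm of the right side, divided by $n$, therefore tends to

$$\frac12\int\frac{\epsilon^2}{\lambda^2+\epsilon^2s}\,d\pi\le\frac1{2s}.$$

Projecting $\hat Q$ onto the Frobenius ball of radius $\sqrt n$ makes the exceptional events negligible in mean square. This proves (11). ■
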